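# The Cost of the Negative Class in Second Order Working Set Selection for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The working set selection of Fan, Chen and Lin (2005) chooses one index by first order information and the other by second order information, so it treats the two classes differently. We show that this difference governs how the number of iterations grows with the sample. At fixed margin, diameter and tolerance, the number of iterations is $O(l_-)$, where $l_-$ is the size of the class labeled $-1$, however large the other class is. For separable random data in $\mathbb R^d$, it is $O(l_-^{2/(3d-1)})$ with any smooth kernel and $O(l_-^{2/(3d)})$ with the linear kernel when $d\ge2$. For $d\ge 2$ all three orders are attained, the last on two uniformly sampled balls. Exchanging the labels can therefore turn a bounded number of iterations into a power of the sample size. A small change of the selection removes this growth.

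**Keywords:** support vector machines, sequential minimal optimization, working set selection, iteration complexity, random data

## 1. Introduction

A support vector machine (SVM) is trained on instances $x_1,\dots,x_l$ with labels $y_t\in\{1,-1\}$ by solving

$$
\min_\alpha\ f(\alpha)=\tfrac12\alpha^TQ\alpha-\sum_t\alpha_t\qquad\text{subject to}\quad 0\le\alpha_t\le C,\quad y^T\alpha=0, \tag{1}
$$

where $Q_{ij}=y_iy_jK(x_i,x_j)$. Sequential minimal optimization (SMO) (Platt, 1998) changes two variables at a time.

**Algorithm 1 (SMO with tolerance $\epsilon$)**

1. Set $\alpha=0$.
2. Stop if the maximal violation of the optimality condition is at most $\epsilon$. Otherwise select a pair $(i,j)$.
3. Minimize $f$ over $\alpha_i,\alpha_j$ under the constraints of (1), and return to Step 2.

LIBSVM (Chang and Lin, 2011) uses the selection of Fan et al. (2005), in which $i$ comes from the gradient alone and $j$ from a quadratic model. Those authors note that choosing the indices in the opposite order amounts to exchanging the labels, and they expect the effect to be small. We ask whether it is: *how does the number of iterations depend on the size of each class, and does it matter which class is called positive?*

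Let $T$ be the number of iterations and $l_+,l_-$ the class sizes. For separable data with fixed geometry and tolerance, and large $C$, the answer is as follows.

| Setting | Bound on $T$ | Attained by |
|---|---|---|
| Arbitrary data and kernel | $O(l_-)$ | an RBF problem with $l_+=2$ |
| Random negatives in $\mathbb R^d$, smooth kernel | $O(l_-^{2/(3d-1)})$ | an RBF problem with $l_+=2$ |
| Random negatives in $\mathbb R^d$, linear kernel | $O(l_-^{2/(3d)})$ | two uniform balls |

*Table 1: Iterations of the second order selection ($d\ge2$). No bound involves $l_+$.*

The cause is simple. A positive variable is increased only as the index $i$, so its weight goes directly to the most violating instance. A negative variable is increased only as the index $j$, so its weight moves in the steepest direction, possibly to a close neighbor. The denser the negative class, the shorter these moves become.

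Section 2 recalls the selections and earlier analyses. Section 3 proves the bound for arbitrary data. Sections 4 and 5 give upper and lower bounds for random data. Section 6 modifies the selection, and Section 7 discusses the scope of the results.

## 2. Existing Selections and Analyses

In this section we fix notation and review related work.

### 2.1 Two Selections

We assume exact arithmetic, no shrinking, and $K(x,x')=\langle\phi(x),\phi(x')\rangle$ with distinct vectors $\phi_t=\phi(x_t)$. Define

$$
w=\sum_t y_t\alpha_t\phi_t,\qquad g_t=-y_t\nabla f(\alpha)_t=y_t-\langle w,\phi_t\rangle,
$$

$$
\begin{aligned}
I_{\rm up}&=\{t\mid \alpha_t<C,\ y_t=1\ \text{ or }\ \alpha_t>0,\ y_t=-1\},\\
I_{\rm low}&=\{t\mid \alpha_t<C,\ y_t=-1\ \text{ or }\ \alpha_t>0,\ y_t=1\}.
\end{aligned}
$$

The maximal violation is $\max_{I_{\rm up}}g-\min_{I_{\rm low}}g$. The *slope* of a pair is

$$s_{ij}=(g_i-g_j)/\|\phi_i-\phi_j\|.$$

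**WSS 1 (Keerthi et al., 2001)** Take $i\in\arg\max_{t\in I_{\rm up}}g_t$ and $j\in\arg\min_{t\in I_{\rm low}}g_t$.

**WSS 2 (Fan et al., 2005)** Take the same $i$ and $j\in\arg\max_{t\in I_{\rm low}\setminus\{i\}}s_{it}$.

Unless stated otherwise, $T$ refers to WSS 2 and ties are broken arbitrarily.

A step adds $y_i\mu$ to $\alpha_i$ and $-y_j\mu$ to $\alpha_j$, with $\mu>0$. Only $j$ can enter $I_{\rm up}$, and only $i$ can enter $I_{\rm low}$. The vector $w$ moves by the *length* $\lambda=\mu\|\phi_i-\phi_j\|$, so every slope changes by at most $\lambda$. We have $\lambda\le s_{ij}$, and $f$ decreases by

$$\lambda s_{ij}-\lambda^2/2\ \ge\ \lambda s_{ij}/2. \tag{2}$$

The step is *clipped* if $\lambda<s_{ij}$. In that case $i$ leaves $I_{\rm up}$ or $j$ leaves $I_{\rm low}$.

### 2.2 Earlier Work

Chen et al. (2006) prove asymptotic linear convergence, for nondegenerate strictly convex problems, for a family of selections containing both rules. List and Simon (2009) also cover both. They show that objective accuracy $\epsilon$ takes $O(1/\epsilon)$ iterations, or $O(\log(1/\epsilon))$ under strict convexity. López and Dorronsoro (2012) use a bound on consecutive clipped steps to prove convergence, and Ramesh et al. (2023) identify such steps as an obstacle to analyzing LIBSVM. We know of no earlier iteration bound in which the two classes play different roles.

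Clipped steps correspond to the drop and swap steps of the pairwise Frank–Wolfe method (Lacoste-Julien and Jaggi, 2015). Iteration bounds independent of the sample size are known for methods without swap steps (Gärtner and Jaggi, 2009; Tsuji et al., 2022).

The walks studied below resemble steepest-edge pivoting, which can visit all vertices of a three-dimensional polytope (Kaibel et al., 2005), and navigation among random points (Bordenave, 2008). We count them by a first moment argument, as is classical for increasing subsequences (Hammersley, 1972). Arias-Castro et al. (2005) study the related question of how many random points a regular curve can visit. Here the regularity must be derived from the selection rule.

## 3. A Bound That Ignores the Positive Class

Let $-F$ be the optimal value of (1), let $D\ge\max_{i,j}\|\phi_i-\phi_j\|$, and put

$$\sigma=\epsilon/D,\qquad N=1+4F/\sigma^2.$$

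Under either rule, every selected pair has slope above $\sigma$. By (2),

$$\text{the total length of all steps is at most }2F/\sigma. \tag{3}$$

Divide the run into *phases*, closing a phase as soon as its accumulated length reaches $\sigma/2$. There are at most $N$ phases. A step that does not close a phase is *inner*. Inner steps are clipped. Moreover, the pair of an inner step has slope above $\sigma/2$ at every selection made in its phase.

A clipped step cannot increase the number of variables strictly between $0$ and $C$. Indeed, one of its two variables ends at a bound, and both do if both started at bounds. Each phase has at most one step that is not clipped. Hence

$$\text{until phase $p$ closes, at most $2(p-1)$ variables lie in }(0,C). \tag{4}$$

**Lemma 1** *Consider the inner steps of one phase, each selected by WSS 1 or WSS 2.*

1. *An index used as $i$ is not used later as $j$.*
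2. *An index used as $j$ by WSS 1 is not used later as $i$.*

**Proof** Draw an arrow from $j$ to $i$ for every inner step $(i,j)$. At every selection in the phase, $g$ strictly increases along all arrows.

Suppose $t$ is used as $i$, and let $U$ be the set of indices reachable from $t$ by one or more arrows. At that moment $t$ maximizes $g$ over $I_{\rm up}$, so $U\cap I_{\rm up}$ is empty. A member of $U$ can enter $I_{\rm up}$ only by serving as $j$, which requires a partner in $U\cap I_{\rm up}$. This set therefore stays empty, and $t$ cannot serve as $j$ either.

The second statement follows by reversing the arrows and using $I_{\rm low}$. ■

**Theorem 2** *For any data and any $C$, we have $T\le N(N+4l_-)$.*

**Proof** Each inner step of phase $p$ removes an index from $I_{\rm up}$ or $I_{\rm low}$. By Lemma 1, an index leaves each set at most once during these steps. Negative indices thus account for at most $2l_-$ removals.

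Since $y^T\alpha=0$, at most $l_-$ positive variables equal $C$ at any time. A positive index that leaves $I_{\rm up}$ reaches $C$ and stays there, so there are at most $l_-$ such removals.

A positive index that leaves $I_{\rm low}$ has not served as $i$ earlier in the phase. Its variable was therefore nonzero when the phase began. By (4), there are at most $l_-+2(p-1)$ such indices.

Phase $p$ thus has at most $4l_-+2p-1$ steps. Summing over $p\le N$ gives the result. ■

Since $F\le 2Cl_-$, the number of iterations is always bounded independently of $l_+$. For separable data we can say more. Suppose the convex hulls of the classes in feature space are at distance at least $\Delta>0$. With $a=\frac12\sum_t\alpha_t$, every iterate has $\|w\|\ge a\Delta$ and $f=\frac12\|w\|^2-2a\le0$. Consequently,

$$F\le2/\Delta^2,\qquad \|w\|\le4/\Delta,\qquad \alpha_t\le a\le4/\Delta^2. \tag{5}$$

Then $N$ is bounded independently of both class sizes, and $T=O(l_-)$.

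## 4. Upper Bounds for Random Data

We now use the following setting.

**Assumption A** *The map $\phi$ is injective and twice continuously differentiable on $\mathbb R^d$, with injective derivative. The classes lie in fixed compact sets $X_+$ and $X_-$. The convex hulls of $\phi(X_+)$ and $\phi(X_-)$ are at distance $\Delta>0$, and $C>4/\Delta^2$.*

The linear, RBF and inhomogeneous polynomial kernels satisfy the condition on $\phi$. It implies that distances in $X_-$ and in $\phi(X_-)$ agree up to constant factors. By (5), no variable reaches $C$, so every negative index always belongs to $I_{\rm low}$.

We take $D$ to be the diameter of $\phi(X_+\cup X_-)$. Constants may depend on $d,\phi,X_\pm,\epsilon$ and the density below, but not on $l_\pm$. Set

$$
\kappa=\begin{cases}3d/2&\text{for the linear kernel with }d\ge2,\\ (3d-1)/2&\text{otherwise.}\end{cases}
$$

**Theorem 3** *Under Assumption A, let the negative instances be drawn independently from a bounded density on $X_-$. With probability at least $1-l_-\exp(-l_-^{1/\kappa})$, we have*

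$$T=O(l_-^{1/\kappa})$$

*simultaneously for all positive samples in $X_+$ and all ways of breaking ties.*

### 4.1 The Motion of a Negative Support Vector

**Definition 4 (Trail)** *A trail with $k$ hops is a sequence of distinct negative instances $v_0,\dots,v_k$ such that the pairs $(v_0,v_1),\dots,(v_{k-1},v_k)$ are selected in this order, not necessarily in consecutive iterations.*

Write $v_t-v_{t-1}=r_tu_t$ with $r_t>0$ and $|u_t|=1$, and put $Z_t=\phi(v_t)-\phi(v_{t-1})$. Let $w_t$ be the value of $w$ when hop $t$ is selected. Let $\omega_t=w_t/\|w_t\|$, and let $\psi_t$ be the angle between $\omega_t$ and $Z_t$.

The slope of hop $t$ is $\|w_t\|\cos\psi_t$. Hence $\|w_t\|\ge\sigma$ and $\cos\psi_t\ge\sigma\Delta/4$. By the choice of $j$ in WSS 2, every negative instance $v$ satisfies

$$\langle\omega_t,\phi(v)-\phi(v_{t-1})\rangle\le\cos\psi_t\,\|\phi(v)-\phi(v_{t-1})\|. \tag{6}$$

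This prevents sharp turns: after one, skipping the middle point would have been steeper.

**Lemma 5** *For $2\le t\le k$, let $\theta_t=r_{t-1}+r_t+\|\omega_t-\omega_{t-1}\|+|\psi_t-\psi_{t-1}|$. Every trail satisfies*

$$\sum_t\theta_t=O(1),\qquad |u_t-u_{t-1}|^2=O\!\left(\frac{\theta_t^3}{r_{t-1}r_t}\right).$$

**Proof** Let $\bar w$ be the value of $w$ at the start of a phase. The hops made by inner steps of this phase are consecutive in the trail, and each has $\langle\bar w,Z_t\rangle\ge\sigma\|Z_t\|/2$. The left sides telescope to at most $4D/\Delta$. There are at most $N$ phases and $N$ other hops, so $\sum r_t=O(1)$. From (3) and $\|w_t\|\ge\sigma$ we also get $\sum\|\omega_t-\omega_{t-1}\|=O(1)$.

Put $E=\|Z_{t-1}\|+\|Z_t\|-\|Z_{t-1}+Z_t\|$. Applying (6) at hop $t-1$ to $v=v_t$ gives

$$0\le E\cos\psi_{t-1}\le\|Z_t\|\cos\psi_{t-1}-\langle\omega_{t-1},Z_t\rangle. \tag{7}$$

Thus the angle between $Z_t$ and $\omega_{t-1}$ is at least $\psi_{t-1}$, and

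$$\psi_t\ge\psi_{t-1}-\angle(\omega_{t-1},\omega_t).$$

The total decrease of $\psi_t$ is therefore $O(1)$. Since $0\le\psi_t\le\pi/2$, so is its total variation. This proves the first claim.

The right side of (7) is $O(\theta_t^2)$, so $E=O(\theta_t^2)$. With $U_t=Z_t/\|Z_t\|$,

$$\|Z_{t-1}\|\|Z_t\|\,\|U_t-U_{t-1}\|^2=(\|Z_{t-1}\|+\|Z_t\|)^2-\|Z_{t-1}+Z_t\|^2=O(\theta_t^3).$$

Let $J=\phi'(v_{t-1})$. Taylor's formula gives $U_m=Ju_m/\|Ju_m\|+O(r_m)$ for $m=t-1,t$. On unit vectors, the map $u\mapsto Ju/\|Ju\|$ has a Lipschitz inverse, uniformly over $X_-$. Hence

$$|u_t-u_{t-1}|=O(\|U_t-U_{t-1}\|+\theta_t).$$

The second claim follows because $\theta_t=O(1)$ and $r_{t-1}r_t\le\theta_t^2$. ■

### 4.2 Counting Trails

**Lemma 6** *There is a constant $c$ such that, for each $k\ge1$, all possible trails with $k$ hops are covered by at most $c^k$ subsets of $X_-^{k+1}$. These covering sets do not depend on the data, and each has volume at most $c^kk^{-\kappa k}$.*

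*For the linear kernel with $d\ge2$ and any fixed $\xi>0$, each set can also be given unit vectors $\tilde\omega_1,\dots,\tilde\omega_k$, so that every trail lies in a set with $|\tilde\omega_t-\omega_t|\le\xi/k$ for all $t$. The constant $c$ then depends on $\xi$.*

**Proof** Let $n_t=\lceil k\theta_t\rceil$. By Lemma 5, $\sum n_t=O(k)$. There are $e^{O(k)}$ such integer sequences, and each has $\prod n_t=e^{O(k)}$. For each sequence take the tuples satisfying

$$r_t\le n_t/k,\qquad |u_t-u_{t-1}|\le\rho_t:=c_0\frac{(n_t/k)^{3/2}}{(r_{t-1}r_t)^{1/2}}\qquad(2\le t\le k),$$

with $c_0$ given by Lemma 5.

The volume element is $dv_0\prod_t r_t^{d-1}dr_t\,du_t$. Integrating over $u_k,\dots,u_2$ in turn gives factors $O(\rho_t^{d-1})$. The powers of the $r_t$ cancel, except for the bounded factor $(r_1r_k)^{(d-1)/2}$. Integrating over the remaining variables bounds the volume by

$$e^{O(k)}\prod_{t=2}^k(n_t/k)^{1+3(d-1)/2}=e^{O(k)}k^{-k(3d-1)/2}.$$

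For the linear kernel, also partition the possible values of $(\omega_t,\psi_t)\in\mathbb R^{d+1}$ by a cubic grid with cells of diameter $\xi/k$. Fix a representative $(\tilde\omega,\tilde\psi)$ in each cell. The first cell of a trail has $O(k^{d+1})$ choices. By Lemma 5, the later grid increments have total $1$-norm $O(k)$. So there are $e^{O(k)}$ cell sequences.

Given the cells, $u_t$ lies in the band $\angle(u_t,\tilde\omega_t)=\tilde\psi_t+O(1/k)$. Each latitude of this band is a sphere of dimension $d-2$, and meets a ball of radius $\rho_t$ in measure $O(\rho_t^{d-2})$. Integration over $u_t$ now gives $O(\rho_t^{d-2}/k)$, and one power of each $r_t$ survives the cancellation. The volume is at most

$$e^{O(k)}\prod_{t=2}^k k^{-1}(n_t/k)^{2+3(d-2)/2}=e^{O(k)}k^{-3dk/2}.\qquad■$$

**Proof of Theorem 3** The expected number of tuples of $k+1$ distinct negatives lying in a covering set is at most $l_-(c'l_-k^{-\kappa})^k$ for a constant $c'$. Take $k=\lceil c''l_-^{1/\kappa}\rceil$ with $c''$ large. With the stated probability, no run has a trail with $k$ hops.

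Consider the inner steps of a phase. Each sets a variable to zero, so none has $i$ positive and $j$ negative. At the start, put a token on every negative instance with $\alpha_t>0$. By (4) there are at most $2N$ tokens. When a step sets a negative $\alpha_i$ to zero, move its tokens to $j$ if $j$ is negative, and discard them otherwise. Every negative instance with nonzero weight then always carries a token.

A token follows a trail, because the values of $g$ from the start of the phase strictly decrease along its route. So at most $2Nk$ steps move tokens, and at most $2N$ discard them. As in Theorem 2, at most $2N$ steps set a positive variable to zero. Therefore $T\le N(2Nk+4N+1)$. ■

## 5. Matching Lower Bounds

A long trail is unlikely because it needs many well aligned points. A trail that covers a fixed distance in few hops is also unlikely, because it needs large empty regions. The same count handles both cases.

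**Lemma 7** *Let $d\ge2$ and $c_1>0$. Assign a region $V(A,v)\subset\mathbb R^d$ measurably to each covering set $A$ and tuple $v\in A$. Draw $n$ independent points from a bounded density on $X_-$. There are $c_2,c_3>0$ such that, for large $n$, the following event has probability at most $n^2\exp(-c_3n^{1/\kappa})$:*

*For some $1\le k\le c_2n^{1/\kappa}$, a tuple of $k+1$ distinct sample points lies in a covering set, and its region has probability at least $c_1k^{1-\kappa}$ but contains no other sample point.*

**Proof** Put $z=nk^{-\kappa}$. Since $\kappa>1$, we may assume $n-k-1\ge n/2$. By Lemma 6, the probability for a given $k$ is at most

$$n(c'z)^k\exp(-c_1nk^{1-\kappa}/2)=n\big(c'ze^{-c_1z/2}\big)^k.$$

If $c_2\le1$ is small, then $z$ is large and this is at most $n\exp(-c_1zk/4)$. Finally $zk\ge n^{1/\kappa}$, and we sum over $k$. ■

We will find disjoint empty regions of volume $\Omega(r_t^\kappa)$ along hops of total length $\Omega(1)$. By convexity, their total volume is $\Omega(k^{1-\kappa})$, as Lemma 7 requires.

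### 5.1 The Linear Kernel

**Theorem 8** *Let $d\ge2$ and $\eta>0$. Fix a sufficiently large $L$, then a sufficiently small $\epsilon$, and any $C\ge1$. Draw the classes independently and uniformly from two unit balls whose centers are $L$ apart. Use the linear kernel, and break the tie in the first iteration by index. If $l_+$ and $l_-$ are both large enough, then with probability at least $1-\eta$,*

$$T=\Theta\big(l_-^{2/(3d)}\big).$$

No relation between $l_+$ and $l_-$ is required. By symmetry, exchanging the labels replaces $l_-$ by $l_+$.

**Proof** The upper bound is Theorem 3. Center the negative ball at $0$ and the positive ball at $Le_1$. Write $x_\perp$ for the part of $x$ orthogonal to $e_1$.

Let $p$ be the first positive instance selected. Choose $\delta>0$ so that $|p_\perp|\ge\delta$ with probability at least $1-\eta/2$, and assume this event. We may also assume that every point of either ball is within $L^{-7}$ of an instance. In the first three parts below, $O(\cdot)$ refers to large $L$.

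Define $\zeta(x)=1-\langle x,e_1\rangle$ on the negative ball and $\zeta(x)=\langle x,e_1\rangle-(L-1)$ on the positive ball. On both, $|x_\perp|^2\le2\zeta(x)$. Let $\omega=w/|w|$.

*The first two iterations.* The first partner of $p$ is its nearest negative instance $v_0=p/|p|+O(L^{-3})$. Thus

$$|v_0-e_1|\ge\delta/(2L),\qquad \zeta(v_0)=O(L^{-2}).$$

Both variables become $\beta=2/|p-v_0|^2=2L^{-2}+O(L^{-3})$. Afterwards $g_p=g_{v_0}$, $|w|=2/L+O(L^{-2})$ and $\omega=e_1+O(1/L)$.

A positive instance $p'$ with the largest $g$ is $Le_1-\omega+O(L^{-3})$, so $\zeta(p')=O(L^{-2})$. Since $\zeta(p)\ge\delta^2/2$, we get $g_{p'}-g_p\ge\delta^2/(2L)$. The second iteration therefore has $i=p'$. Its slope to $p$ is at least $\delta^2/(4L)$. Its slope to any negative is at most $4|w|/(L-2)=O(L^{-2})$. Hence $j=p$. The step is clipped, since its length is at most $2\beta$, and it gives $w=\beta(p'-v_0)$.

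*The later values of $w$.* With $w^\circ=2e_1/(L-2)$, expanding the square shows that

$$f(\alpha)+\frac2{(L-2)^2}=\frac12|w-w^\circ|^2+\frac2{L-2}\sum_t\alpha_t\zeta(x_t). \tag{8}$$

This nonnegative quantity is $O(L^{-4})$ after two iterations, and it never increases. By (5), $\sum\alpha_t=O(L^{-2})$. The Cauchy–Schwarz inequality gives

$$|w_\perp|^2\le2\Big(\sum_t\alpha_t\Big)\sum_t\alpha_t\zeta(x_t)=O(L^{-5}).$$

From now on, therefore,

$$|w|\ge1/L,\qquad|\omega-e_1|=O(L^{-3/2}). \tag{9}$$

*Some trail covers a fixed distance.* Let $R=\delta/(8L)$, and let $S$ be the set of negatives within $R$ of $v_0$. For $x\in S$, we have $|x-\omega|\ge2R$ and $\langle\omega,\omega-x\rangle\ge|x-\omega|^2/2$. Take a negative $q$ within $L^{-7}$ of $\omega$. Then

$$g_x-g_q\ge R^2/L,\qquad\cos\angle(q-x,\omega)\ge R/2. \tag{10}$$

For $\epsilon<R^2/L$, the algorithm cannot stop while a member of $S$ has nonzero weight.

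Suppose all trails from $v_0$ stay in $S$. Mark $v_0$, and mark each instance when such a trail reaches it. The total marked weight starts at $\beta$. It can decrease only in a step with $i$ marked and $j$ positive. By (2), (9) and (10), such a step removing weight $\mu$ decreases $f$ by at least $\mu R/8$. By (8), these steps remove $O(L^{-4}/R)<\beta$ in total. The algorithm then never stops, contrary to Theorem 2.

So there is a trail with $v_0,\dots,v_{k-1}\in S$ and $\sum r_t>R$. By (6), (9) and (10), all its hops have $\langle u_t,e_1\rangle\ge R/4$. Moreover,

$$\sum_t r_t\langle u_t,e_1\rangle\le\zeta(v_0)=O(L^{-2}).$$

Hence hops with $\langle u_t,e_1\rangle\ge1/4$ have total length at most $R/4$. The same holds for hops shorter than $R/(4k)$. Call the remaining hops *good*. They have total length at least $R/2$, and each has $\sin\psi_t\ge1/2$.

*Empty regions.* Now regard $L$ as fixed. For a good hop, put $v=v_{t-1}$ and drop the other subscripts. Write $\omega=u\cos\psi+\nu\sin\psi$, where $\nu\perp u$ is a unit vector. For a small constant $b>0$, consider the points

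$$x=v+\tau u+h\nu+z,$$

where

$$\tfrac r3\le\tau\le\tfrac{2r}3,\qquad br^2\le h\le2br^2,\qquad z\perp u,\nu,\qquad|z|\le br^{3/2},\qquad\langle v,z\rangle\le0.$$

They form a region of volume $\Omega(r^{3d/2})$. It lies in the negative ball, because

$$|x|^2\le1-\tau(r-\tau)+O(br^2)<1.$$

For $b$ small relative to $R$, the first coordinate of $x$ lies strictly between those of the endpoints of the hop. Regions of different hops are therefore disjoint.

The direction $u'=(x-v)/|x-v|$ satisfies $|u'-u|=O(b\sqrt r)$ and

$$\langle\omega,u'-u\rangle\ge(h/\tau)\sin\psi-O(b^2r)\ge br/2.$$

Since $r\ge R/(4k)$, a small constant $\xi$ gives $\langle\omega,u'-u\rangle>(2\xi/k)|u'-u|$.

Use this $\xi$ in Lemma 6. Let $V$ consist of the points $x$ of the ball such that, for some $t$, the direction $u'$ from $v_{t-1}$ to $x$ satisfies

$$\langle\tilde\omega_t,u'-u_t\rangle>(\xi/k)|u'-u_t|.$$

This set depends only on the trail and its covering set. It contains the regions above, and by (6) it contains no negative instance. Lemma 7 gives $T\ge k=\Omega(l_-^{2/(3d)})$. ■

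### 5.2 The RBF Kernel

In Theorem 8 the hops are short because the boundary of the class is curved. A nonlinear decision function can supply the curvature itself, and then the larger exponent occurs.

**Theorem 9** *Let $d\ge2$ and $0<\epsilon\le1$, and break the first tie by index. For the RBF kernel, there are problems satisfying Assumption A with two fixed positive instances and either*

1. *negatives drawn from a fixed bounded density, for which $T=\Theta(l_-^{2/(3d-1)})$ with probability tending to one; or*
2. *deterministic negatives in a fixed set, for which $T\ge l_-$.*

*In both cases $T=O(1)$ after the labels are exchanged.*

**Proof** The upper bounds follow from Theorems 2 and 3. Rescale so that $K(x,x')=\exp(-|x-x'|^2/2)$. For small $R,\delta>0$, put

$$a=-2e_1,\qquad p_1=-\tfrac32e_1+4e_2,\qquad p_2=\delta e_1.$$

The positives are $p_1,p_2$, ordered so that $p_1$ is selected first. Let $B$ be the ball of radius $R$ that has $a$ on its boundary, with the outer normal there pointing to $p_1$. Let $B'$ be the ball of radius $\delta^2$ about $0$. Draw the negatives from the equal mixture of the uniform distributions on $B$ and $B'$. The RBF kernel separates disjoint compact sets with positive margin (Steinwart, 2001), so Assumption A holds for large $C$.

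*The first two iterations.* As $|p_1-a|<|p_1|$, the first step pairs $p_1$ with a point $v_0\in B$, and $v_0\to a$ in probability. Both receive a weight $\beta\in(1,2)$. Now $g_{p_1}=g_{v_0}=0$ and $g_{p_2}>1$, so the next $i$ is $p_2$. Its slopes to $B'$ are $2/\delta+O(1)$, and its other slopes are $O(1)$. It is paired with some $q\in B'$, and both receive weight $\mu=2\delta^{-2}(1+O(\delta))$.

*The trail.* Suppose the only later change is that the weight $\beta$ has moved from $v_0$ to $v\in B$. Then

$$G(x):=\tfrac\delta2\langle w,\phi(x)\rangle=\tfrac{\delta\mu}2\big(K(p_2,x)-K(q,x)\big)+\tfrac{\delta\beta}2\big(K(p_1,x)-K(v,x)\big).$$

On bounded sets, $G$ and its first two derivatives differ by $O(\delta)$ from those of $H(x)=\langle x,e_1\rangle\exp(-|x|^2/2)$. We have $H(0)=0$, $-10^{-3}<H(p_1)<0$, and

$$H(a)=-2e^{-2},\qquad\nabla H(a)=-3e^{-2}e_1,\qquad\nabla^2H(a)=2e^{-2}\operatorname{diag}(-1,1,\dots,1).$$

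For small $R$ and $\delta$, the next $i$ is therefore $v$, and the maximal violation exceeds $1$.

Measure slopes in units of $2/\delta$. Candidates outside $B$ are at feature distance above $1.3$ from $v$, so their slopes are below $2e^{-2}$. A candidate in $B$ whose direction makes angle $\chi$ with $-e_1$ has slope $3e^{-2}\cos\chi+O(R+\delta)$.

Let $o$ be the center of $B$. If $|v-a|\le R/100$ and the unit vector $u$ is within angle $0.02$ of $-e_1$, then $\langle u,v-o\rangle\le-0.09R$. Expanding $|v+\tau u-o|^2$ gives

$$v+\tau u\in B,\qquad\operatorname{dist}(v+\tau u,\partial B)\ge0.07\tau\qquad(0\le\tau\le R/25). \tag{11}$$

With probability tending to one, every such $v$ thus has a candidate with $\chi\le0.01$. The selected candidate then lies in $B$ and has $\chi\le0.02$. The step has length at most $4R$ and unscaled slope of order $1/\delta$, so it is clipped and moves the whole weight $\beta$.

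By induction this continues until $|v-a|>R/100$. We obtain a trail of total length at least $R/200$.

*Empty regions.* For a hop from $v$ to $v+ru$, let

$$A(\tau)=\big(G(v+\tau u)-G(v)\big)/\tau.$$

Since $u^T\nabla^2G\,u\le-e^{-2}$ on $B$, we have $A'(\tau)\le-e^{-2}/2$. For a small constant $b$, consider the points $x=v+\tau u+z$ with

$$\tfrac r{100}\le\tau\le\tfrac r{50},\qquad z\perp u,\qquad|z|\le br^{3/2},\qquad\langle\nabla G(v),z\rangle\ge0.$$

By (11), they form a subset of $B$ of volume $\Omega(r^{(3d-1)/2})$. Their first coordinates lie strictly between those of the endpoints, so different hops give disjoint regions.

Euclidean distance $\tau$ corresponds to feature distance $\tau(1+O(\tau^2))$. The selected slope is thus $A(r)+O(r^2)$. The slope to $x$ is at least

$$A(\tau)-O(br^{3/2}+b^2r+r^2),$$

and $A(\tau)\ge A(r)+r/20$. For small $b$ and $R$, the point $x$ would be a strictly better candidate. The regions therefore contain no negative instance.

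These regions are determined by the trail and $q$. Condition on the instances in $B'$, apply Lemma 7 to those in $B$, and take a union bound over $q$. This proves the first statement.

For the second, take as negatives the origin and $l_--1$ equally spaced points from $a$ to $a-Re_1$. The first two iterations and the slope estimates are unchanged, with $v_0=a$. The slope to a point at distance $\tau$ further along the segment has derivative at most $-e^{-2}/2+O(R)<0$ in $\tau$. The weight therefore visits every point of the segment in turn, and $T\ge l_-$. ■

## 6. Removing the Dependence on the Sample Size

All but at most $N$ steps of a run are clipped. This suggests suspending the second order choice when clipping occurs. A fallback triggered by clipping is also used by Gupta (2026), who takes away steps in a polytope distance algorithm. The following rule keeps the ordinary SMO update.

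**WSS 2′** Use WSS 1 if the preceding step was clipped, and WSS 2 otherwise.

**Theorem 10** *Suppose the convex hulls of the classes in feature space are at distance at least $\Delta>0$, and $C>4/\Delta^2$. Under either labeling, WSS 2′ stops within $N(N+1)$ iterations, where $N\le1+8D^2/(\Delta\epsilon)^2$. The same holds for WSS 1.*

**Proof** In phase $p$, every inner step after the first uses WSS 1. By Lemma 1, each variable moves in only one direction during these steps. Each of them sets a variable to zero, and that variable was therefore nonzero after the first inner step. By (4) and (5), there are at most $2(p-1)$ such variables. The phase has at most $2p$ steps, and we sum over $p\le N$. ■

## 7. Discussion and Conclusions

On separable data, the number of iterations of WSS 2 can grow with the negative class and cannot grow without bound with the positive class. We have determined the largest order of this growth for arbitrary data, for random data with a smooth kernel, and for random data with the linear kernel. The points of a trail are distinct and each needs its own kernel column, so a larger cache does not remove the cost.

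The results concern growing samples at fixed margin. They do not conflict with the speedups measured by Fan et al. (2005). The exponents are small in high dimension, the constants are not optimized, and we report no experiments.

For separable data, the bounds favor labeling the larger class $+1$. This advice does not extend to all problems. Take the linear kernel on the line, with classes $\{0\}$ and $\{\delta,-1,1\}$, $\epsilon\le1$, and $\delta>0$ small relative to $\epsilon/C$. If $\{0\}$ is positive, one step with the instance $\delta$ meets the tolerance. If it is negative and the first tie goes to the instance $1$, then $w$ alternates between $2$ and $-2$. Each step adds at most $4$ to the negative variable until that variable reaches $C$, so $T\ge C/4$. Which labeling is better for overlapping random classes remains open.
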